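# Regime-Switching Volterra Operators with One-Sided Memory Spectrum: Reflection Positivity and a Four-Switch Stability Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study damped Volterra equations whose memory gain is switched arbitrarily between excitatory and inhibitory regimes sharing one completely monotone kernel. Such an equation can be unstable although every regime is stable. Assume that the relaxation rates of the kernel all lie on one side of the damping rate. We prove that the largest growth rate over all switching signals, whenever it exceeds an explicit static rate, is attained by an even periodic signal. If the relaxation rates lie below the damping rate, or if they lie above it and some regime is not inhibitory, this signal has four switches per period. For commuting networks with an integrable kernel, these hypotheses give a necessary and sufficient test for uniform stability under arbitrary switching, with three dwell times per mode as the only parameters. Under Markov switching, the same test decides whether the bursts of a mode are bounded or obey a power-law lower bound at all large sizes. Four-switch criteria were known for systems of order three. Our proof replaces the restriction on the dimension by reflection positivity for a Hankel form of Lorentzian signature.

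## 1. Introduction

### 1.1 The equation and its motivation

Herrera-Marín [7] studies a network with graph Laplacian $L$, node states $x\in\mathbb R^n$ and intensities $\lambda\in\mathbb R^n$. When the regimes share a kernel $g$ and there is no forcing, the model reads

$$
\dot x=-(c_x+\kappa L)x,\qquad 
\dot\lambda=-c\lambda+A_{Z(t)}\int_0^t g(t-s)\,(x+\lambda)(s)\,ds. \tag{1.1}
$$

Here $c_x>0$, $\kappa\ge0$, and $Z$ is a piecewise constant path in a finite set of regimes. If $L$ and the matrices $A_z$ have a common orthonormal eigenbasis, the stability of (1.1) reduces to that of scalar modes

$$
\dot\lambda(t)=-c\lambda(t)+a(t)\int_0^t g(t-s)\lambda(s)\,ds,\qquad a_-\le a(t)\le a_+ . \tag{1.2}
$$

For a frozen regime with nonnegative gain, the asymptotic stability threshold in [7] is $aG<c$, where $G=\int_0^\infty g$. That criterion concerns one regime at a time, and for negative gains only a sufficient condition is given.

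Inhibition changes the nature of the switched problem. Every constant negative gain is stable. But it makes the mode oscillate, and well-timed switching can pump the oscillation. Deciding stability then requires an optimization over all signals, for a system whose state is infinite-dimensional. We solve this problem for two classes of kernels.

### 1.2 Theoretical gaps and contributions

Let $c\ge0$, and let $g(t)=\int_{[0,\infty)} e^{-rt}\,\nu(dr)$ be nonzero, locally integrable and completely monotone. We call its spectrum *one-sided* in either of the following cases.

- **(S)** Slow memory: $\operatorname{supp}\nu\subset[0,c]$.
- **(F)** Fast memory: $\operatorname{supp}\nu\subset[c,\infty)$.

Class (S) contains long-memory kernels. For example, $\nu(dr)=r^\beta dr$ on $(0,c)$, with $\beta>0$, gives a tail of order $t^{-1-\beta}$. Class (F) contains the tempered fractional kernels $t^{\alpha-1}e^{-\theta t}/\Gamma(\alpha)$ with $0<\alpha\le1$ and $\theta\ge c$. When $c=0$ it contains every kernel considered here.

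Write $\Lambda$ for the largest growth rate over all signals. Write $\Lambda_0$ for the static rate, which is read off the real Laplace transform (Section 2.2). We prove the following.

1. **Periodic worst-case switching** (Theorem 4.2). Under (S) or (F), if $\Lambda>\Lambda_0$, an even periodic signal attains $\Lambda$. The theorem holds for all *Lorentzian* kernels, which include finite-dimensional plants of every order.

2. **Four switches suffice** (Theorem 5.2). Assume (S), or assume (F) and $a_+\ge0$. If $\Lambda>\Lambda_0$, the rate $\Lambda$ is attained by alternating between $a_+$ and $a_-$ with periodically repeated dwell times $\tau_1,\tau_0,\tau_2,\tau_0$.

3. **A sharp network criterion** (Corollary 5.3). Suppose that the network is commuting, $c>0$, $G<\infty$, and the hypothesis of item 2 holds in every mode. Then (1.1) is uniformly stable under arbitrary switching if and only if no constant or four-switch path produces exponential growth.

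4. **A burst dichotomy** (Theorem 6.1). For such a mode with $a_+G\le c$, driven by an irreducible Markov chain, bursts are either bounded by a constant or satisfy a power-law lower bound at all large sizes.

### 1.3 Relation to existing theory

First, (1.2) is an instance of the absolute stability problem with one time-varying gain; see the survey [9]. Periodic worst cases in order three were studied by Pyatnitskii and Rapoport [12, 13] and by Barabanov [2]. Chitour, Gaye and Mason [4] found a gap in [2], and proved that in order three it is enough to test signals with at most four arcs per period. This is the closest earlier result. Bochi and Morris [3] showed that periodic signals decide exponential stability for all three-dimensional linear switched systems.

The proofs in [3, 4] use the topology of the two-sphere. In higher dimension, periodic signals need not decide stability [10], and uniform stability of general switched systems is undecidable [17]. Some structure is therefore needed. Sharp bounds of Myshkis–Yorke type are known for undamped delay equations whose gain may be switched off [8, 16]. They come from comparing amplitudes. We know of no earlier four-switch theorem for damped oscillatory plants of arbitrary order.

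Second, our method comes from statistical mechanics. Reflection positivity [5] was used by Giuliani, Lebowitz and Lieb [6] to prove that certain spin chains with completely monotone interactions have periodic ground states. A related fact is that matrix sets closed under transposition have short optimal products [11]. Those arguments use a positive form. Here the relevant form is the internal symmetry form of the plant [15], and it is indefinite. The new observation is that a single square of the opposite sign can be tolerated. The form is semidefinite on a hyperplane, and the difference between an extremal trajectory and its mirror image must cross that hyperplane repeatedly.

Third, the power law in [7] arises from one residence in a stable regime, so it has finite range. Theorem 6.1 accumulates amplification over many residences.

### 1.4 Notation and outline

We write $\widehat k$ for the Laplace transform and $*$ for convolution on the half-line. Section 2 sets up the problem, and Section 3 constructs extremal trajectories. Section 4 contains the reflection argument. Section 5 counts the switches and derives the stability criterion. Section 6 treats Markov switching, and Section 7 lists what remains open.

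## 2. Functional setting

### 2.1 The switched resolvent

Let $k$ be a real, locally absolutely continuous function on $[0,\infty)$ with $k(0)=0$ and

$$
\sigma_0:=\inf\Big\{\sigma:\int_0^\infty e^{-\sigma t}\big(|k|+|k'|\big)\,dt<\infty\Big\}<\infty .
$$

Fix $a_-<a_+$ and put $\bar a=\max|a_\pm|$. A *signal* is a measurable function $a:\mathbb R\to[a_-,a_+]$. Its resolvent is the locally uniformly convergent series

$$
R_a(t,s)=k(t-s)+\sum_{m\ge1}\int_{s<v_1<\dots<v_m<t}k(t-v_m)a(v_m)\cdots k(v_2-v_1)a(v_1)k(v_1-s)\,dv .
$$

It satisfies

$$
R_a(t,s)-k(t-s)=\int_s^t k(t-v)a(v)R_a(v,s)\,dv=\int_s^t R_a(t,v)a(v)k(v-s)\,dv, \tag{2.1}
$$

$$
R_{a(-\,\cdot)}(-s,-t)=R_a(t,s), \tag{2.2}
$$

$$
R_a(t,s)-R_b(t,s)=\int_s^tR_a(t,v)\,(a-b)(v)\,R_b(v,s)\,dv . \tag{2.3}
$$

For $s<v<t$, isolating in the series the factor that straddles $v$ gives

$$
R_a(t,s)=\int_{[v,t]}\int_{[s,v]}k(t'-s')\,m^-(ds')\,m^+(dt'), \tag{2.4}
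$$

where $m^-=\delta_s+a(s')R_a(s',s)\,ds'$ and $m^+=\delta_t+a(t')R_a(t,t')\,dt'$.

For (1.2) we take

$$
k=g*e^{-c\,\cdot},\qquad k'=g-ck,\qquad \sigma_0=-\min\{c,\inf\operatorname{supp}\nu\}. \tag{2.5}
$$

The memory term $y=g*\lambda$ then equals $R_a(t,0)\lambda(0)$.

### 2.2 Growth rates

Define

$$
N(t)=\sup_a|R_a(t,0)|,\qquad \Lambda=\limsup_{t\to\infty}\frac{\log N(t)}t,
$$

$$
\Lambda_0=\inf\big\{\sigma>\sigma_0:\ a_\pm\widehat k(\xi)<1\text{ for all }\xi\ge\sigma\big\}.
$$

For (1.2), $\Lambda_0$ is the root of $\xi+c=a_+\widehat g(\xi)$ in $(\sigma_0,\infty)$ if there is one, and $\Lambda_0=\sigma_0$ otherwise.

A real number $\sigma>\sigma_0$ is a *Floquet exponent* of a periodic signal $a$ if

$$
y(t)=\int_0^\infty k(s)\,(ay)(t-s)\,ds,\qquad t\in\mathbb R, \tag{2.6}
$$

has a nonzero continuous solution such that $e^{-\sigma t}y(t)$ has the stated period of $a$. This period need not be minimal.

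**Lemma 2.1.** *Every Floquet exponent is at most $\Lambda$.*

*Proof.* Let $\sigma_0<\sigma'<\sigma$. For $t\ge0$, the contribution $h(t)$ of negative times to (2.6) is $O(e^{\sigma't})$. Since $y(t)=h(t)+\int_0^tR_a(t,s)a(s)h(s)\,ds$, we get $\sigma\le\max\{\sigma',\Lambda\}$. ∎

Replacing $k$ by $e^{-\sigma t}k$ multiplies $R_a(t,s)$ by $e^{-\sigma(t-s)}$ and lowers all these rates by $\sigma$. In (2.5) it shifts both $c$ and $\nu$ by $\sigma$. When $\Lambda>\Lambda_0$, we take $\sigma=\Lambda$ and call the resulting problem *normalized*. Then $\Lambda=0$, and there are $K,\gamma,q_0>0$ such that

$$
|k(t)|\le Ke^{-\gamma t},\qquad \int_0^\infty e^{\gamma t}|k'|\,dt<\infty,\qquad q(t):=1-a(t)\widehat k(0)\ge q_0 \tag{2.7}
$$

for every signal. Normalization preserves (S) and (F), and it makes $c$ and $\inf\operatorname{supp}\nu$ positive.

### 2.3 Lorentzian kernels

For bounded, compactly supported functions $w,w'$ on $[0,\infty)$, put

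$$
Y(w)=\int k(s)w(s)\,ds,\qquad \Sigma(w,w')=\iint k(s+s')\,w(s)w'(s')\,ds\,ds' .
$$

**Definition 2.2.** The kernel $k$ is *Lorentzian of type* $\varepsilon\in\{1,-1\}$ if $\liminf_{t\downarrow0}|k(t)|/t>0$ and

$$
Y(w)=0\quad\Longrightarrow\quad\varepsilon\,\Sigma(w,w)\ge0 . \tag{2.8}
$$

This property is unchanged when $k$ is multiplied by an exponential. Under (2.7), the forms and the implication (2.8) extend by truncation to all bounded $w$.

**Lemma 2.3.** *The kernel (2.5) is Lorentzian of type $1$ under (S), and of type $-1$ under (F).*

*Proof.* We have $k(t)/t\to g(0+)\in(0,\infty]$. Write $k=\int k_r\,\nu(dr)$ with $k_r=e^{-r\,\cdot}*e^{-c\,\cdot}$. From $e^{-rs}=e^{-cs}+(c-r)k_r(s)$ we obtain

$$
k_r(s+s')=e^{-cs}k_r(s')+k_r(s)e^{-cs'}+(c-r)k_r(s)k_r(s').
$$

Put $P_r(w)=\int e^{-rs}w(s)\,ds$ and $Y_r(w)=\int k_rw$. Integration gives

$$
\Sigma(w,w)=2P_c(w)\,Y(w)+\int(c-r)\,Y_r(w)^2\,\nu(dr), \tag{2.9}
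$$

which implies (2.8). ∎

**Remark 2.4 (Finite-dimensional plants).** Let $k$ be the impulse response of

$$
\ddot y+b\dot y+b_0y=\sum_j\mu_jv_j+u,\qquad \dot v_j=-r_jv_j+y,
$$

with real coefficients. The state matrix $A$ is symmetric for the form $Q=2y\dot y+by^2+\sum_j\mu_jv_j^2$, and the input vector $e$ satisfies $Q(e,\cdot)=y$. Hence $k(s+s')=Q(e^{sA}e,e^{s'A}e)$. So $k$ is Lorentzian whenever the $\mu_j$ have a common sign. This is automatic for third-order plants of relative degree two.

## 3. A priori bounds and extremal trajectories

The first two lemmas take the place of the extremal norms of the finite-dimensional theory [1].

**Lemma 3.1 (Boundedness or exponential growth).** *If $k'\in L^1$ and $\Lambda\le0$, then for all $t$,*

$$
N(t)\le C_*:=\frac{128\,\bar a\,\|k'\|_1}{a_+-a_-}.
$$

*Proof.* Put $\eta=(8\bar a\|k'\|_1)^{-1}$ and $c_0=(a_+-a_-)\eta/8$. Then $C_*=2/c_0\ge64\|k'\|_1$.

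Suppose that $|R_a(\cdot,0)|$ first reaches a level $m\ge C_*$ at time $t$. Let $a^\pm$ equal $a$ on $[0,t]$ and $a_\pm$ on $(t,t+\eta)$, and let both be symmetric about $t+\eta/2$. Put $y^\pm=R_{a^\pm}(\cdot,0)$, and let $m'$ be the maximum of $|y^\pm|$ on $[0,t+\eta]$. By (2.1),

$$
|y^\pm(s)-y^\pm(t)|\le\|k'\|_1+\eta\,\bar a\|k'\|_1m'\le\frac{m+m'}8,\qquad t\le s\le t+\eta .
$$

Thus $m'\le9m/7$. On $[t,t+\eta]$, the two functions have the same sign and modulus at least $m/2$. By (2.2) and (2.3),

$$
y^+(2t+\eta)-y^-(2t+\eta)=(a_+-a_-)\int_t^{t+\eta}y^+(2t+\eta-s)\,y^-(s)\,ds\ge2c_0m^2 .
$$

So some signal reaches the level $c_0m^2$ by time $2t+\eta$. Starting from $m=C_*$, the level $2^{2^j}/c_0$ is reached by time $2^j(t+\eta)$. This forces $\Lambda>0$. ∎

**Lemma 3.2.** *In a normalized problem, $M:=\limsup_{t\to\infty}N(t)$ lies in $(0,\infty)$.*

*Proof.* Finiteness follows from Lemma 3.1. Put

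$$
\psi(t)=e^{-\gamma t}+\bar a\int_0^te^{-\gamma(t-s)}N(s)\,ds .
$$

By (2.4), $N(t+t')\le K\psi(t)\psi(t')$. Consequently

$$
\psi(t+t')\le\psi(t)\Big[e^{-\gamma t'}+\bar aK\int_0^{t'}e^{-\gamma(t'-s)}\psi(s)\,ds\Big].
$$

If $M=0$, then $\psi\to0$, and the bracket is below $1/2$ for some $t'$. Then $\psi$ and $N$ decay exponentially, contradicting $\Lambda=0$. ∎

The adjoint of (2.6) is

$$
y^*(t)=\int_0^\infty k(s)\,(ay^*)(t+s)\,ds . \tag{3.1}
$$

Given solutions $y$ and $y^*$, write $u=ay$ and $u^*=ay^*$. Their *histories* are $u_t(s)=u(t-s)$ and $u_t^*(s)=u^*(t+s)$, for $s\ge0$.

**Definition 3.3.** In a normalized problem, a triple $(a,y,y^*)$ is *extremal* if:

- **(E1)** $y$ and $y^*$ are bounded solutions of (2.6) and (3.1);
- **(E2)** $\Sigma(u_t,u_t^*)=1$ for all $t$, and $|\Sigma(w,w')|\le1$ for all $w,w'\in\{u_t,u^*_t:t\in\mathbb R\}$;
- **(E3)** $a\,yy^*=\max\{a_-yy^*,a_+yy^*\}$ almost everywhere.

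**Proposition 3.4.** *Extremal triples exist. Every sequence of translates of an extremal triple has a subsequence converging to an extremal triple, weakly-$*$ in $a$ and locally uniformly in $y,y^*$.*

*Proof.* Bounded solutions are Lipschitz, because $k'\in L^1$. The form $\Sigma$ is jointly continuous along bounded weakly-$*$ convergent sequences, because $k(s+s')$ is integrable on the quadrant. These facts and the Arzelà–Ascoli theorem prove the second assertion.

For existence, choose $t_n\to\infty$, signals $a_n$ and signs $\varsigma_n$ with $\varsigma_nR_{a_n}(t_n,-t_n)\to M$. On $[-t_n,t_n]$ set

$$
y_n=M^{-1/2}R_{a_n}(\cdot,-t_n),\qquad y_n^*=\varsigma_nM^{-1/2}R_{a_n}(t_n,\cdot),
$$

and extend both by zero. By Lemma 3.1 and (2.1), these functions are uniformly bounded and locally equicontinuous. A subsequential limit $(a,y,y^*)$ satisfies (E1). Passing to the limit in (2.4) gives $\Sigma(u_t,u^*_t)=1$, since the contributions of the Dirac masses vanish.

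Next take any two segments of $a_n$, each of the form $[-t_n,t]$ or $[t,t_n]$ with a fixed inner endpoint. Join them at their inner endpoints, reversing time in one of them if necessary. By (2.2) and (2.4), the modulus of the resolvent across the joined signal tends to $M|\Sigma(w,w')|$, where $w,w'$ are the corresponding histories. The length of the joined signal tends to infinity, so this limit is at most $M$. This proves (E2).

Finally, replace $a_n$ by a constant $\alpha\in\{a_-,a_+\}$ on $[t,t+\eta]$. This changes $y_n$ by $O(\eta)$ on that interval, uniformly in $n$. By (2.3) and the definition of $M$,

$$
\int_t^{t+\eta}(\alpha-a)\,yy^*\,ds\le O(\eta^2).
$$

Lebesgue differentiation gives (E3). ∎

## 4. Periodic worst-case switching

### 4.1 Rigidity at a crossing

Consider a normalized problem with a Lorentzian kernel of type $\varepsilon$. For bounded $w$, let

$$
h_w(\tau)=\int_0^\infty k(\tau+s)w(s)\,ds,\qquad\tau\ge0,
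$$

be the future output produced by the history $w$. This function is $C^1$ on $[0,\infty)$ and decays exponentially. We have $h_w(0)=Y(w)$ and $\Sigma(w,w')=\int h_ww'=\int h_{w'}w$. In particular, $\Sigma(w,w')$ depends only on $h_w$ and $h_{w'}$.

Let $H(w,w')=\int \dot h_w\,w'$, the symmetric form with kernel $k'(s+s')$. For fixed $w$, the functions $\Sigma(u_t,w)$ and $\Sigma(u^*_t,w)$ are Lipschitz in $t$, with

$$
\frac d{dt}\Sigma(u_t,w)=H(u_t,w)+u(t)Y(w),\qquad
\frac d{dt}\Sigma(u^*_t,w)=-H(u^*_t,w)-u^*(t)Y(w). \tag{4.1}
$$

These identities hold almost everywhere, and at every continuity point of $u$ and $u^*$ respectively.

The next lemma says that one scalar coincidence forces the whole forward and backward states to coincide.

**Lemma 4.1.** *If an extremal triple has $y(t)=\varepsilon y^*(t)$ at some time $t$, then $h_{u_t}=\varepsilon h_{u^*_t}$.*

*Proof.* Put $w=u_t$, $w'=\varepsilon u^*_t$ and $d=w-w'$. Then $Y(d)=0$. By (2.8) and (E2),

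$$
0\le\varepsilon\Sigma(d,d)=\varepsilon\Sigma(w,w)+\varepsilon\Sigma(w',w')-2\le0 .
$$

Hence

$$
\varepsilon\Sigma(w,w)=\varepsilon\Sigma(w,w')=\varepsilon\Sigma(w',w')=1 . \tag{4.2}
$$

By the Cauchy–Schwarz inequality on $\ker Y$, the functional $\Sigma(d,\cdot)$ vanishes on $\ker Y$. So it equals $\mu Y$ for some $\mu\in\mathbb R$, which means $h_d=\mu k$.

Suppose $\mu\ne0$. Then $k$ is $C^1$, and $k'(0)\neq0$ by Definition 2.2. Also $\mu y(t)=\Sigma(d,w)=0$. Thus $y(t)=y^*(t)=0$, and $u,u^*$ are continuous and zero at $t$.

By (E2) and (4.2), each of the functions

$$
s\mapsto\varepsilon\Sigma(u_s,w),\qquad s\mapsto\varepsilon\Sigma(u_s,w'),\qquad s\mapsto\Sigma(u^*_s,w')
$$

is maximal at $s=t$. So (4.1) gives $H(w,w)=H(w,w')=H(w',w')=0$, and therefore $H(d,d)=0$. On the other hand,

$$
H(d,d)=\mu\int k'd=\mu\,\dot h_d(0)=\mu^2k'(0)\neq0 .
$$

This contradiction shows that $\mu=0$. ∎

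### 4.2 The periodicity theorem

**Theorem 4.2.** *Let $k$ be Lorentzian of type $\varepsilon$, and suppose $\Lambda>\Lambda_0$. Then $\Lambda$ is a Floquet exponent of an even signal $a$ of some period $2T$. In the normalized problem, the $2T$-periodic solution $y$ of (2.6) can be chosen so that:*

- **(P1)** *$y(t)>y(-t)$ for $0<t<T$;*
- **(P2)** *almost everywhere, $a=a_+$ where $\varepsilon y(t)y(-t)>0$, and $a=a_-$ where $\varepsilon y(t)y(-t)<0$;*
- **(P3)** *$|\Sigma(u_t,u_t)|\le1$ and $\Sigma(u_t,u_{-t})=\varepsilon$ for all $t$.*

*Proof.* Normalize. For an extremal triple, write $\delta=y-\varepsilon y^*$.

*Step 1: a balance law.* Let $\bar k(s)=\int_s^\infty k$. The bounded functions $\int\bar k\,u_t$ and $\int\bar k\,u^*_t$ have derivatives $-qy$ and $qy^*$, with $q$ as in (2.7). Hence the integrals of $qy$ and of $q\delta$ over intervals are uniformly bounded.

*Step 2: no extremal triple has $\delta\equiv0$.* Otherwise $u=\varepsilon u^*$, and Lemma 4.1 gives $h_{u_t}=\varepsilon h_{u_t^*}$ for all $t$. The two formulas in (4.1) then show that $\frac d{dt}\Sigma(u_t,w)$ equals its own negative, for every $w$. So $h_{u_t}$ does not depend on $t$, and $y$ is constant. Step 1 forces $y=0$, contradicting (E2).

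*Step 3: two consecutive crossings.* Fix an extremal triple and a component of the open set $\{\delta\ne0\}$. Suppose the component contains a half-line. By Step 1, $\delta$ is integrable there, and since it is Lipschitz it tends to zero. A limit of translates would then contradict Step 2.

So the component is bounded. After a translation and a common sign change of $y,y^*$, we may assume that $\delta>0$ on $(0,T)$ and $\delta(0)=\delta(T)=0$.

*Step 4: reflection.* For $0\le t\le T$ define

$$
\tilde a(\pm t)=a(t),\quad \tilde y(t)=y(t),\quad\tilde y(-t)=\varepsilon y^*(t),\quad \phi_t=h_{u_t},\quad\phi_{-t}=\varepsilon h_{u^*_t}.
$$

By Lemma 4.1, the definitions agree at $0$ and match at $\pm T$. Extend them with period $2T$, and put $\tilde u=\tilde a\tilde y$. The identity

$$
\phi_{t'}(\tau)=\phi_t(\tau+t'-t)+\int_t^{t'}k(\tau+t'-s)\,\tilde u(s)\,ds
$$

holds by definition when $t\le t'$ both lie in $[0,T]$ or both lie in $[-T,0]$. By composition it holds for all $t\le t'$.

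Since $|\phi_t(\tau)|\le Ce^{-\gamma\tau}$ uniformly in $t$, letting $t\to-\infty$ gives $\phi_{t'}=h_{\tilde u_{t'}}$. At $\tau=0$, this says that $\tilde y$ solves (2.6) for $\tilde a$. Property (P1) holds by Step 3, and (P2) follows from (E3). Property (P3) follows from (E2), because $\Sigma$ depends only on future outputs. ∎

## 5. A sharp modal stability criterion under switching

### 5.1 Reduction to nonpositive gains

We return to the kernel (2.5).

**Assumption 1.** Either (S) holds, or (F) holds and $a_+\ge0$.

A *four-switch signal* is an even, $2T$-periodic signal that takes the values $(a_+,a_-,a_+)$ or $(a_-,a_+,a_-)$ on three consecutive intervals partitioning $(0,T)$. Its dwell times over a period have the form $\tau_1,\tau_0,\tau_2,\tau_0$.

**Lemma 5.1.** *Consider a normalized problem of class (S) or (F) with $a_+>0$. There is a normalized problem of the same class, with gain interval $[a_--a_+,0]$, that has the same resolvents and the same periodic solutions under the substitution $a\mapsto a-a_+$.*

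*Proof.* Let $k_+=R_{a_+}(\cdot,0)$, so that $\widehat k_+=\widehat k/(1-a_+\widehat k)$. By (2.3), the resolvent of $a-a_+$ for the kernel $k_+$ is $R_a$. Comparing Fourier coefficients shows that the periodic solutions also agree. It remains to put $k_+$ in the form (2.5).

The function $D(\xi)=\xi+c-a_+\widehat g(\xi)$ maps the upper half-plane into itself, and it is analytic and positive on $(\Lambda_0,\infty)$. Thus $D(\cdot+\Lambda_0)$ is a complete Bernstein function, and its reciprocal is a Stieltjes function [14, Theorems 6.2 and 7.3]. Since $D(\xi)=\xi+c+o(1)$ at $+\infty$,

$$
\frac1{D(\xi)}=\int\frac{\varpi(dr)}{\xi+r},
$$

where $\varpi$ is a probability measure on $[-\Lambda_0,\infty)\subset(0,\infty)$ with mean $c$.

Under (S), $D$ increases on $(-\infty,-c)$ from $-\infty$ to a positive, possibly infinite, limit. Under (F), it increases on $(-c,\infty)$ from a negative limit to $+\infty$. In either case it has one simple zero $-c_1$ on that half-line. By Stieltjes inversion, the restriction of $\varpi$ to $\{r>c\}$ under (S), or to $\{r<c\}$ under (F), is a single atom at $c_1$. In particular $c_1>0$.

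Using $\int(c-r)\,\varpi(dr)=0$, we find

$$
\widehat k_+(\xi)=\frac1{a_+}\int\frac{c-r}{\xi+r}\,\varpi(dr)=\frac1{\xi+c_1}\int\frac{\nu_1(dr)}{\xi+r},
\qquad \nu_1(dr)=\frac{(c-r)(c_1-r)}{a_+}\,\varpi(dr).
$$

The measure $\nu_1$ is positive, and its support is bounded away from zero. The support lies below $c_1$ under (S) and above $c_1$ under (F). ∎

### 5.2 The four-switch theorem

**Theorem 5.2.** *Under Assumption 1, suppose $\Lambda>\Lambda_0$. Then $\Lambda$ is a Floquet exponent of a four-switch signal $a$, and*

$$
0<\limsup_{t\to\infty}e^{-\Lambda t}|R_a(t,0)|<\infty . \tag{5.1}
$$

*In particular, $\Lambda$ is the largest Floquet exponent among four-switch signals.*

*Proof.* Normalize. By Lemma 5.1 we may assume $a_+\le0$ under (S), and $a_+=0$ under (F). Take $a$, $y$ and $T$ from Theorem 4.2. The transformation

$$
(a,y)\longmapsto\big(a(\cdot+T),-y(\cdot+T)\big) \tag{5.2}
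$$

preserves evenness and (P1)–(P3). It reverses the signal on $(0,T)$.

Put $\lambda(t)=P_c(u_t)$, $p_r(t)=P_r(u_t)$ and $y_r(t)=Y_r(u_t)$. These functions are $2T$-periodic and satisfy

$$
\begin{gathered}
\dot\lambda=-c\lambda+u,\qquad \dot p_r=-rp_r+u,\qquad \dot y_r=-ry_r+\lambda,\qquad p_r=\lambda+(c-r)y_r,\\
y=\int y_r\,d\nu,\qquad \dot y+cy=\int p_r\,d\nu .
\end{gathered} \tag{5.3}
$$

Since $|p_r|\le\|u\|_\infty/r$ and $\int r^{-1}d\nu<\infty$, the function $y$ is $C^1$.

For $0<t<T$, write

$$
\delta=y(t)-y(-t)>0,\qquad \Delta=\lambda(t)-\lambda(-t),\qquad D_r=y_r(t)-y_r(-t).
$$

By (2.9) and (P3),

$$
\varepsilon\Big(2\Delta\,\delta+\int(c-r)D_r^2\,d\nu\Big)=\varepsilon\,\Sigma(u_t-u_{-t},u_t-u_{-t})\le0 . \tag{5.4}
$$

**Case (S).** Here $\varepsilon=1$, and $\nu$ has finite mass $g_0$.

*Step 1: the even part of $y$ decreases.* Let $S(t)=y(t)+y(-t)$. Use $D_r\le g_0D_r^2/(2\delta)+\delta/(2g_0)$, together with (5.3) and (5.4). On $(0,T)$ this gives

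$$
\dot S=g_0\Delta-c\delta+\int(c-r)D_r\,d\nu\le-\frac{c\delta}2<0 .
$$

Integrating (2.6) over a period gives $\int_0^TqS=0$. So $y(0)>0>y(T)$, and $S$ has a unique zero $m\in(0,T)$. We have $y(m)>0$, and

$$
y(-t)<0,\qquad y(t)\ge S(t)/2\ge y(T)\qquad\text{for }m\le t\le T. \tag{5.5}
$$

*Step 2: an energy inequality.* By (P2), on $[m,T]$ we have $u=a_-y$ where $y>0$, and $u=a_+y$ where $y<0$. Therefore $\frac d{dt}(uy)=2u\dot y$ there. Put $E=\int p_r^2\,d\nu$ and $V=E-uy$. By (5.3),

$$
\tfrac12\dot V=-\int r\,p_r^2\,d\nu+c\,ay^2\le0\qquad\text{on }[m,T].
$$

Let $f(t)=\Sigma(u_t,u_t)$. By (4.1) and $k'=g-ck$,

$$
\tfrac12\dot f=E-cf+ay^2 .
$$

Near $T$ we have $a=a_+$, and $f\le1=f(T)$ by (P3). Hence $E(T)=c-a_+y(T)^2>0$. It follows that

$$
V(t)>V(T)=c-2a_+y(T)^2\qquad\text{for }m\le t<T .
$$

If moreover $y(t)\le0$, then (5.5) gives

$$
E(t)=V(t)+a_+y(t)^2>c\ge cf(t). \tag{5.6}
$$

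*Step 3: one sign change.* Expanding $E$ by (5.3) and $f$ by (2.9) gives

$$
E-cf=2\lambda\dot y-g_0\lambda^2-\int r(c-r)y_r^2\,d\nu .
$$

The right side is nonpositive when $\dot y=0$. So (5.6) shows that $\dot y\ne0$ at every point of $[m,T)$ where $y\le0$. After its first zero $t_0\in(m,T)$, the function $y$ must therefore decrease strictly until $T$.

Thus $a=a_-$ on $(m,t_0)$ and $a=a_+$ on $(t_0,T)$. Applying this conclusion to (5.2) gives $t_1\in(0,m)$ with $a=a_+$ on $(0,t_1)$ and $a=a_-$ on $(t_1,m)$. So $a$ is a four-switch signal.

**Case (F).** Here $\varepsilon=-1$ and $a_-<a_+=0$. Put $y^*(t)=-y(-t)$, so that $y+y^*>0$ on $(0,T)$. The sets

$$
\mathcal N=\{t\in(0,T):y(t)\le0\},\qquad \mathcal N^*=\{t\in(0,T):y^*(t)\le0\}
$$

are disjoint and relatively closed. By (P2), $a=0$ on the rest of $(0,T)$.

*Step 1: both sets are nonempty.* Suppose $\mathcal N$ is empty. For $0<t<T$ we then have $u(t)\le0$. Also $u(-t)=-a(t)y^*(t)\le0$, since $a=0$ where $y^*>0$. As $k\ge0$, equation (2.6) gives $y\le0$, a contradiction. The same argument applied to (5.2) handles $\mathcal N^*$.

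*Step 2: $\mathcal N$ lies to the left of $\mathcal N^*$.* Otherwise there are $s_1<s_2$ in $(0,T)$ with $y^*(s_1)=y(s_2)=0$ and $y,y^*>0$ between them. Then $u=0$ on $(s_1,s_2)$ and on $(-s_2,-s_1)$.

Let $m=(s_1+s_2)/2$ and $\ell=(s_2-s_1)/2$, and put $w_\tau=u_{m+\tau}-u_{-m+\tau}$ for $0\le\tau\le\ell$. Then $Y(w_0)>0$ and $Y(w_\ell)=0$. By (5.4) and (2.8),

$$
\Sigma(w_0,w_0)\ge0\ge\Sigma(w_\ell,w_\ell).
$$

The history $w_\tau$ is a shift of $w_0$ with zero new input. Since $k'+ck=g$,

$$
\frac d{d\tau}\big[e^{2c\tau}\Sigma(w_\tau,w_\tau)\big]=2e^{2c\tau}\!\int P_r(w_\tau)^2\,d\nu,\qquad
\frac d{d\tau}\big[e^{c\tau}Y(w_\tau)\big]=e^{c\tau}\!\int P_r(w_\tau)\,d\nu .
$$

The first derivative must vanish, and hence so does the second. This contradicts $Y(w_0)>0=Y(w_\ell)$.

Therefore $t_0=\sup\mathcal N$ and $t_1=\inf\mathcal N^*$ satisfy $0<t_0<t_1<T$, and $y(t_0)=0$. On $(t_0,t_1)$ we have $y>0$ and $a=0$. Since $y^*>0$ on $(0,t_1)$, property (P2) gives $u\ge0$ there.

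*Step 3: the variables $p_r$ become nonnegative.* By (5.4), $\Delta\ge0$. Also

$$
\frac d{dt}\big(\lambda(t)+\lambda(-t)\big)=-c\Delta+a\delta\le0 .
$$

So $\lambda(-t)\le\lambda(t)$ and $\lambda(t)+\lambda(-t)\le2\lambda(0)$ on $[0,T]$. In the following integral, the smaller value of $\lambda$ carries the larger weight, which gives

$$
y_r(0)=\frac1{1-e^{-2rT}}\int_0^T\big[e^{-rt}\lambda(-t)+e^{-r(2T-t)}\lambda(t)\big]\,dt\le\frac{\lambda(0)}r .
$$

We claim that there is $t'\in[0,t_0)$ such that $y<0$ on $[0,t')$ and $p_r(t')\ge0$ for all $r\ge c$.

If $\lambda(0)\ge0$, take $t'=0$, because $p_r(0)\ge c\lambda(0)/r$. If $\lambda(0)<0$, all the $y_r$ start negative. They remain negative up to and including the first zero $t'$ of $\lambda$. Since $y(t_0)=0$, this zero exists and precedes $t_0$. At that time $p_r=-(r-c)y_r\ge0$.

*Step 4: one sign change.* Since $u\ge0$, we have $p_r\ge0$ on $[t',t_1]$. By (5.3), $e^{ct}y$ is nondecreasing there.

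Suppose $y(s)\ge0$ for some $s\in[t',t_0)$. Then $y$ vanishes on $[s,t_0]$, so $p_r(t_0)=0$ for $\nu$-almost every $r$. Since $u=0$ on $(t_0,t_1)$, the function $y$ would vanish there too, a contradiction.

Hence $y<0$ on $[0,t_0)$, and $a=a_-$ on $(0,t_0)$. By (5.2), also $a=a_-$ on $(t_1,T)$. So $a$ is a four-switch signal.

**Proof of (5.1).** The upper bound is Lemma 3.1. In both cases $y(0)\neq0$, and $y^*(t)=\varepsilon y(-t)$ solves (3.1). For $s\le t$, let

$$
b_t(s)=\int_t^\infty k(v-s)u^*(v)\,dv=O(e^{-\gamma(t-s)}).
$$

Solving (3.1) backward from $t$ gives

$$
y^*(0)=b_t(0)+\int_0^tR_a(s,0)\,a(s)\,b_t(s)\,ds .
$$

If $R_a(s,0)$ tended to zero, the right side would tend to zero as $t\to\infty$. This proves the lower bound. The last assertion of the theorem follows from Lemma 2.1. ∎

The proof also identifies two of the four switching times. The worst signal leaves the most inhibitory regime exactly when the memory term $y$ changes sign.

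### 5.3 The network criterion

**Corollary 5.3.** *Consider (1.1) with $c>0$ and $G<\infty$. Suppose that $L$ and all the $A_z$ have a common orthonormal eigenbasis. Let $a_j^-$ and $a_j^+$ be the smallest and largest gains of mode $j$ over the regimes. Assume (S), or assume (F) and $a_j^+\ge0$ for all $j$. The following are equivalent.*

1. *There is $C$ such that $|(x,\lambda)(t)|\le C\,|(x,\lambda)(0)|$ for all $t\ge0$, all initial data and all regime paths.*
2. *Every mode has $a_j^+G\le c$, and no mode with $a_j^-<a_j^+$ has a four-switch signal with a positive Floquet exponent.*

*If these conditions fail, a constant or four-switch regime path has an exponentially growing solution.*

*Proof.* Assume 2 and fix a mode. Then $\Lambda_0\le0$ and $k'\in L^1$. If $a_j^-<a_j^+$, Theorem 5.2 gives $\Lambda\le0$, and Lemma 3.1 bounds $R_a$ uniformly.

If the gain is a constant $a$, then $|\lambda(t)|\le|\lambda(0)|$ in (1.2), so $|R_a|\le G$. For $a\le0$, this holds because $\lambda^2-a\int y_r^2\,d\nu$ is nonincreasing, where $y_r=e^{-r\,\cdot}*\lambda$. For $0<a\le c/G$, it follows by iterating $e^{-ct}+a\int_0^tk\le1$.

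Now $w=x_j+\lambda_j$ solves (1.2) with the additional forcing $\varphi=(c-c_x-\kappa\ell_j)x_j$, where $\ell_j$ is the Laplacian eigenvalue. This forcing decays exponentially, and

$$
(g*w)(t)=R_a(t,0)w(0)+\int_0^tR_a(t,s)\varphi(s)\,ds .
$$

So $g*w$ is uniformly bounded. Since $c>0$, the same holds for $w$. This proves 1.

Conversely, suppose 2 fails. If $a_j^+G>c$, the constant regime has a positive characteristic root, which gives exponential growth. Otherwise some mode has $\Lambda>0\ge\Lambda_0$, by Lemma 2.1. Then (5.1) gives exponential growth along a four-switch path, with $x(0)=0$. ∎

When $g$ is a finite sum of exponentials, the test asks whether a product of four matrix exponentials has a real eigenvalue above one. It has three parameters, however many exponentials the kernel contains.

The four-switch condition cannot be omitted. The next result applies to every kernel of class (S).

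**Proposition 5.4 (Strong inhibition destabilizes).** *Suppose $g(0+)<\infty$ and fix $a_+$. For all sufficiently negative $a_-$,*

$$
\Lambda>\tfrac1{10}\sqrt{|a_-|\,g(0+)} .
$$

*Proof.* Put $\omega=\sqrt{|a_-|g(0+)}$. Rescale time by $\omega$, divide the gains by $|a_-|$, and discount at rate $1/10$. The new kernel is

$$
k_\omega(t)=\frac{\omega}{g(0+)}\,e^{-t/10}\,k(t/\omega).
$$

As $a_-\to-\infty$, it converges locally uniformly to $te^{-t/10}$, and the gain interval tends to $[-1,0]$. Since $|k'|\le g(0+)$, we have $\|k_\omega'\|_1\le20$. So the constant $C_*$ stays bounded.

Before discounting, the limit equation is $\ddot y=ay$ with $y(0)=0$ and $\dot y(0)=1$. Using $a=0$ for time $1$ and then $a=-1$ for time $3\pi/4$ multiplies the state by $-\sqrt2$. Because $\log\sqrt2>(1+3\pi/4)/10$, the discounted limit resolvent is unbounded.

Resolvents converge on bounded intervals. For large $\omega$ the bound of Lemma 3.1 therefore fails, and the rescaled growth rate is positive. ∎

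## 6. Power-law amplification under Markov switching

**Theorem 6.1.** *Consider (1.2) with $\lambda(0)=1$ and $a(t)=a_{Z(t)}$, where $Z$ is an irreducible finite continuous-time Markov chain and $a_-<a_+$ are the extreme gains. Suppose that Assumption 1 holds, $c>0$, $G<\infty$ and $a_+G\le c$. Let $B=\sup_{t\ge0}|\lambda(t)|\in[1,\infty]$.*

1. *If no four-switch signal has a positive Floquet exponent, then $B$ is bounded by a deterministic constant.*
2. *Otherwise there are $C>0$ and $\kappa_*<\infty$ such that $\mathbb P(B>b)\ge Cb^{-\kappa_*}$ for all $b\ge1$.*

*Proof.* Part 1 follows as in Corollary 5.3. In part 2 we have $\Lambda>0\ge\Lambda_0$. Let $a$ be the signal of Theorem 5.2, of period $2T$. We work without normalization.

For a signal $\alpha$ on $[0,2T]$, define an operator on $C_0[0,\infty)$ by

$$
\mathcal T_\alpha h=h(\cdot+2T)+\int_0^{2T}k(\cdot+2T-s)\,\alpha(s)y(s)\,ds,
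\qquad\text{where } y=h+k*(\alpha y).
$$

It advances the future output by one period, and the initial future output is $k$. It is the sum of a contraction and a compact operator. It depends continuously, in operator norm, on the signal $\alpha$ in $L^1$.

By (5.1), $\limsup_n\|\mathcal T_a^nk\|^{1/n}>1$. The spectrum of $\mathcal T_a$ outside the closed unit disc is discrete. Choose $\varrho>1$ below this upper limit so that the circle of radius $\varrho$ misses the spectrum. In the associated splitting $h=h^u+h^s$, we have $k^u\neq0$.

Choose an equivalent norm in which $\mathcal T_a$ expands $h^u$ by a factor strictly above $\varrho$, and $h^s$ by a factor strictly below $\varrho$. Fix a cone $\{\|h^s\|\le K_1\|h^u\|\}$, with $K_1\geq1$, that contains $k$. Every operator close enough to $\mathcal T_a$ preserves this cone and multiplies $\|h^u\|$ on it by at least $\varrho$.

From any starting state, the chain produces a signal that close to $a$ in $L^1(0,2T)$ with probability at least some $p\in(0,1)$. By the Markov property, with probability at least $p^n$ the future output at time $2nT$ has supremum norm at least $C_1\varrho^n$. That norm is at most $\|k\|_\infty+\bar aG\|k\|_1B$. The claim follows with $\kappa_*=\log(1/p)/\log\varrho$. ∎

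## 7. Discussion

Under Assumption 1, the stability of a switched mode is decided by constant signals and one three-parameter family of periodic signals. The number of memory variables plays no role. What matters is the signature of the Hankel form, which (2.9) expresses through the position of the memory spectrum relative to the damping rate. Proposition 5.4 and Theorem 6.1 show that checking regimes one at a time can miss both exponential instability and unbounded bursts.

Several questions remain open.

- **Two-sided spectrum.** Kernels with spectrum on both sides of $c$ are not covered in general. These include the tempered fractional kernel with $\alpha<1$ and $\theta<c$ used in the experiments of [7].
- **Fast memory with $a_+<0$.** Here Theorem 4.2 gives a periodic worst case when $\Lambda>\Lambda_0$, but we have not bounded its number of switches.
- **Two switches.** We do not know whether one can always take $\tau_1=\tau_2$.
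- **More general regimes.** Regime-dependent kernels and noncommuting excitation matrices lie outside our argument.
- **The tail exponent.** Theorem 6.1 gives only a lower bound. It identifies neither the exact exponent nor when $B$ is finite almost surely.
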